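# Consensus without direct coupling: Odd cycles of topics and a sharp variance condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cooperative opinion dynamics on interdependent topics of Ahn et al., with inverse-proportional feedback, the exact sign function and Filippov solutions. It has been argued that, without direct couplings, complete consensus occurs only by coincidence. We determine for which coupling matrices this is true. Given a symmetric nonnegative coupling matrix, an open set of initial opinions reaches complete consensus on some connected unweighted network if and only if the topic graph has no bipartite component. If there is such a component, consensus is a null event on every network. For a coupling matrix with zero diagonal, a vector of positive topic variances occurs in such an open set, for some network, if and only if it satisfies the strict Hall inequalities of the topic graph. These networks are specially constructed. Consensus from an open set also occurs on a ring of four agents when sufficiently many topics are pairwise cross-coupled with unit weights and none is directly coupled.

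**Index Terms:** opinion dynamics, interdependent topics, matrix-weighted consensus, Filippov solutions, nonsmooth gradient flows.

## I. Introduction

People hold opinions on several topics at once, and disagreement on one topic affects how they treat the others. This dependence has been modeled by logic matrices in discrete and continuous time [2], [3], and recently in signed DeGroot–Friedkin dynamics [4]. It has also been modeled by interaction rates that depend on several topics [5], [6], and by positive semidefinite matrix weights on the edges [7].

The model of Ahn, Tran, Trinh, Moore, Ye and Liu [1] has an unusual feature. Two agents who never discuss a topic directly are still pulled together on it, at a speed set by their disagreement on other topics. This raises the question of whether cross couplings can replace direct ones. In [1], complete consensus is proved when the direct couplings of each topic connect all agents. Without direct couplings, Claim 1 of [1] and its footnote argue that some topic stays unresolved, unless the last two topics happen to be resolved together. A simulation with three pairwise coupled topics supports this view. We know of no result that decides whether the exceptional event has measure zero for the discontinuous law.

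In this paper we show that a network can produce the required coincidence by itself. We treat the inverse-proportional law of [1] with the exact sign function, in the sense of Filippov. The sigmoid approximation that is also used in [1] is not covered. The contributions are as follows.

First, we classify all symmetric nonnegative coupling matrices (Theorem 1). Complete consensus has positive measure on some connected unweighted network exactly when every component of the topic graph contains an odd cycle, a direct coupling being a cycle of length one. Read as a statement about measure, the claim of [1] is therefore true for two topics and false for three or more.

Second, when there are no direct couplings, we find exactly which positive topic variances can be removed robustly by a suitable network (Theorem 2). Every independent set of topics must carry less variance than its neighbors. If all pairs of topics are coupled, this says that each topic carries less than half of the total.

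Third, we show that consensus from an open set without direct couplings occurs on a ring of four agents, with sufficiently many pairwise coupled topics (Theorem 3).

Several ingredients have precedents. Finite-time agreement under discontinuous protocols is studied in [8], and generalized solutions of opinion models in [9]. Our capture lemma is a form of the identification of active manifolds [10]. Davis and Drusvyatskiy [11] give a weakly convex function whose flow attracts a set of positive measure to a saddle. Our conserved differences of variances resemble the balancedness laws of homogeneous neural networks [12]. Hall inequalities describe the edge cone of a graph [13], and they appear together with the bipartite double cover in stochastic matching [14]. The ring example borrows the idea of exact averaging in successive directions from finite-time gossip [15].

Section II gives the model. Section III proves the two characterizations. Section IV treats the ring, and Section V concludes.

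## II. Modeling

There are $n\ge2$ agents on an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$, and $d$ topics. Agent $i$ holds the opinion $x_{i,p}$ on topic $p$, and $x^p=(x_{i,p})_{i\in\mathcal V}$. For an arbitrarily oriented edge $e=(i,j)$, put $\Delta_ex^p=x_{j,p}-x_{i,p}$. We call its absolute value a *gap*.

**Assumption 1.** The coupling matrix of the edge $e$ is $w_eK$, where $w_e>0$ and $K=[k_{pq}]$ is symmetric with nonnegative entries. The network is *unweighted* if $\mathcal G$ is simple and all $w_e=1$.

The diagonal entries of $K$ are the direct couplings, and the other entries are the cross couplings. The inverse-proportional law [1, Eqs. (1)–(3)] becomes

$$\dot x_{i,p}=\sum_{j\in\mathcal N_i}w_{ij}\,\operatorname{sign}(x_{j,p}-x_{i,p})\sum_{q=1}^d k_{pq}\,|x_{j,q}-x_{i,q}|. \tag{1}$$

Solutions are taken in the sense of Filippov [16]. The mean of each $x^p$ is conserved. We write $v_p(x)$ for the empirical variance of $x^p$, and $v(I)=\sum_{p\in I}v_p$.

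**Definition 1.** The *topic graph* $\Gamma$ joins $p$ and $q$, written $p\sim q$, when $k_{pq}>0$. A direct coupling is a loop, and a component with a loop is not bipartite. An isolated topic without a loop is a bipartite component. A set $I$ of topics is *independent* if $k_{pq}=0$ for all $p,q\in I$. Its set of neighbors is $\Gamma(I)$.

**Definition 2.** The *consensus set* $\mathcal C$ consists of the initial states from which every $x^p(t)$ converges to a constant vector. A state is *robust* if it is an interior point of $\mathcal C$.

Robustness thus refers to perturbations of the initial opinions, with the network fixed.

**Example 1.** Take two agents joined by an edge of unit weight, and two topics with $k_{12}=1$ and $k_{11}=k_{22}=0$. While positive, the two gaps satisfy $\dot u_1=-2u_2$ and $\dot u_2=-2u_1$. Hence $u_1^2-u_2^2$ is conserved. If the gaps are unequal, the smaller vanishes in finite time and the larger then freezes. Consensus occurs only when $u_1(0)=u_2(0)$.

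## III. Analysis

We first write (1) as a gradient flow and derive an obstruction to consensus. We then show that an odd cycle overcomes it in a reduced system, and we realize that system on an unweighted network.

### A. Gradient Structure

A *product energy* on a Euclidean space is a finite sum $E=\sum_\nu c_\nu|\varphi_\nu||\psi_\nu|$, where $c_\nu\ge0$ and $\varphi_\nu,\psi_\nu$ are linear forms. Since $2|\varphi||\psi|=(|\varphi|+|\psi|)^2-\varphi^2-\psi^2$, the function $E+\frac\rho2\|\cdot\|^2$ is convex for some $\rho\ge 0$. Let $\operatorname{Sgn}$ be the set-valued sign, with $\operatorname{Sgn}(0)=[-1,1]$. Convex calculus gives

$$\partial E=\sum_\nu c_\nu\big(|\psi_\nu|\operatorname{Sgn}(\varphi_\nu)\nabla\varphi_\nu+|\varphi_\nu|\operatorname{Sgn}(\psi_\nu)\nabla\psi_\nu\big), \tag{2}$$

$$E(z)\ge E(x)+\langle\xi,z-x\rangle-\tfrac\rho2\|z-x\|^2\qquad\text{for }\xi\in\partial E(x). \tag{3}$$

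A *trajectory of $E$* is a solution of $\dot x\in-\partial E(x)$. Multiplying the energy or the inner product by a positive constant only rescales time.

Away from finitely many hyperplanes, the right side of (1) is $-\nabla E$ for

$$E(x)=\frac12\sum_{e}w_e\sum_{p,q}k_{pq}|\Delta_ex^p||\Delta_ex^q|. \tag{4}$$

The set $\partial E(x)$ is the convex hull of the limits of these gradients at $x$. So the Filippov solutions of (1) are exactly the trajectories of (4).

**Lemma 1.** *Let $E$ be a product energy.*

*(a) Each initial state has a unique trajectory on $[0,\infty)$. On bounded time intervals it depends continuously on the initial state and on the coefficients $c_\nu$. Positive multiples of trajectories are trajectories.*

*(b) Suppose that the space is an orthogonal sum of blocks and that each linear form depends on one block only. For each block $B$, the quantity $-\frac{d}{dt}\frac12\|x_B\|^2$ is the sum of the terms of $E$, each counted once for every factor that it has in $B$.*

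*Proof.* Existence and uniqueness hold because $\partial E+\rho\,\mathrm{Id}$ is maximal monotone [17, Ch. III]. Homogeneity follows from (2), and pairing (2) with $x_B$ gives (b). In particular, $\|x\|$ is nonincreasing. For trajectories $x,\tilde x$ of energies $E,\tilde E$ with a common $\rho$, adding two copies of (3) gives

$$\tfrac{d}{dt}\tfrac12\|x-\tilde x\|^2\le\rho\|x-\tilde x\|^2+2\sup|E-\tilde E|,$$

with the supremum taken over a fixed ball. Grönwall's inequality gives continuity. ∎

It follows that a state is robust whenever its trajectory passes through a robust state.

Let $W$ be a subspace with orthogonal projection $P$, and put $\delta(x)=\|x-Px\|$. We will use the inequality

$$E(x)\ge E(Px)-C\delta(x)^2, \tag{5}$$

where $C$ is a constant. We say that $E$ is *sharp for $W$ at $z\in W$* if $E(x)\ge E(Px)+c\,\delta(x)$ for some $c>0$ and all $x$ near $z$.

**Lemma 2 (Capture).** *(a) A trajectory that starts in $W$ stays in $W$, and is a trajectory of $E|_W$, for as long as (5) holds along it.*

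*Suppose now that $E$ is sharp for $W$ at $z$. Let $U$ be a neighborhood of $z$, and let $F$ be a product energy with $F(x)=F(x-Px)$, possibly zero.*

*(b) There is an open neighborhood $U'$ of $z$, independent of $F$, from which every trajectory of $E+F$ reaches $W$ without leaving $U$.*

*(c) If the trajectory of $F$ from $x_0$ tends to $z$, then for every large $\Lambda$, all trajectories of $E+\Lambda F$ that start near $x_0$ reach $W\cap U$.*

*(d) If (5) holds everywhere and $z$ is robust for $E|_W$ relative to $W$, then $z$ is robust for $E+F$.*

*Proof.* By (3),

$$\tfrac{d}{dt}\tfrac12\delta^2=\langle\dot x,x-Px\rangle\le E(Px)-E(x)+\tfrac\rho2\delta^2. \tag{6}$$

Under (5), Grönwall's inequality keeps $\delta=0$. A subgradient of $E$ that lies in $W$ is a subgradient of $E|_W$. This proves (a).

Every $\xi\in\partial F(x)$ is orthogonal to $W$ and satisfies $\langle\xi,x-Px\rangle=2F(x)\ge0$. So (6) also holds along trajectories of $E+F$, and the speed of $Px$ is bounded near $z$ independently of $F$. Near $z$, sharpness gives $\dot\delta\le-c/2$ while $\delta>0$. Thus $W$ is reached within time $2\delta(x(0))/c$, and $Px$ moves by $O(\delta(x(0)))$. This proves (b).

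For (c), the trajectory of $F$ from $x_0$ enters $U'$ in finite time. By Lemma 1(a), so do the nearby trajectories of $F+E/\Lambda$ for large $\Lambda$. Now apply (b).

Part (d) follows from (a) and (b), because $F\ge0$ and $F|_W=0$. ∎

### B. Case of a Bipartite Component

**Lemma 3.** *For each independent set $I$, the quantity $v(I)-v(\Gamma(I))$ is nondecreasing along (1). Hence $v(I)\le v(\Gamma(I))$ on $\mathcal C$. If $\Gamma$ has a bipartite component, then $\mathcal C$ has measure zero.*

*Proof.* By Lemma 1(b),

$$\dot v_p=-\frac2n\sum_qD_{pq},\qquad D_{pq}=D_{qp}=k_{pq}\sum_ew_e|\Delta_ex^p||\Delta_ex^q|. \tag{7}$$

Every term that decreases $v(I)$ decreases $v(\Gamma(I))$ by the same amount. This gives the first two statements. If a component is bipartite with parts $I$ and $I'$, then $v(I)=v(I')$ on $\mathcal C$. This is a nontrivial quadratic equation in $x$. ∎

**Remark 1.** The same proof applies if the edges carry different symmetric nonnegative matrices, provided that all of them are supported in $\Gamma$.

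### C. Case of an Odd Cycle

In this subsection $K$ has zero diagonal. Let $X$ be a set of eight *cells*.

**Definition 3.** A *reduced system* has states $y=(y^p)$ with $y^p\in\mathbb R^X$. It follows the trajectories of an energy $R$ that is a sum of positive rational multiples of terms

$$k_{pq}\,|y^p(\alpha)-y^p(\alpha')|\,|y^q(\beta)-y^q(\beta')|,\qquad p\sim q,\quad\alpha\ne\alpha',\quad\beta\ne\beta'. \tag{8}$$

Gaps, consensus and robustness are defined as before. A state $y$ is *linked* if the following holds for every ordered pair $p\sim q$: the pairs $\{\beta,\beta'\}$ that occur in terms (8) with $y^p(\alpha)\ne y^p(\alpha')$ form a connected graph on $X$.

Unlike a network, a reduced system may couple a gap of one topic to any gap of an adjacent topic. Being linked is an open, scale-invariant condition. It forces each topic that has a neighbor to be nonconstant.

The construction splits each topic of an odd cycle into two halves. The halves form a cycle of even length, which has a conserved alternating sum of variances. Temporary couplings make the two halves of each topic equal. Because the halves have opposite parity, the alternating sum is then exactly zero. We begin with the last phase of this process.

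**Lemma 4.** *Let $L\ge3$ be odd and let $k_1,\dots,k_{2L-1}>0$. There are rational numbers $\omega_j\in(0,1]$ and a positive vector $u^0\in\mathbb R^{2L}$, with $u^0_{j+L}=u^0_j$, that have the following property. Every trajectory of $\sum_{j=1}^{2L-1}k_j\omega_j|u_j||u_{j+1}|$ that starts near $u^0$ with $\sum_j(-1)^ju_j^2=0$ tends to zero.*

*Proof.* Let $\gamma_j=1$ if $L$ divides $j$, and $\gamma_j=2$ otherwise. Put $u_j^0=\sqrt{\gamma_{j-1}+\gamma_j}$. Given $u$, define $T_0=0$ and $T_j=u_j^2-T_{j-1}$, so that $T_{2L}=\sum_j(-1)^ju_j^2$. At $u^0$ we have $T_j=\gamma_j-(-1)^j$. Since $L$ is odd, this lies in $\{1,2,3\}$ for $0<j<2L$. So the initial states under consideration satisfy $T_{2L}=0$ and $\frac12<T_j<4$ for $0<j<2L$.

Write $c_j=k_j\omega_j$. By Lemma 1(b), each $|u_j|$ is nonincreasing, $T_{2L}$ stays zero, and

$$\dot T_j=-2c_j|u_ju_{j+1}|\in[-16c_j,0]\qquad(0<j<2L).$$

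Set $t_j=\sum_{i\le j}4/c_i$, with $t_0=0$. Choose the $\omega_j$ successively so that $c_{j+1}\le1/(64t_j)$.

We claim that $T_j=0$ from time $t_j$ on, for $j\le2L-2$. This holds for $j=0$. Assume it for $j-1$. On $[t_{j-1},t_j]$ we have $u_j^2=T_j<4$ and $T_{j+1}\ge\frac14$, so $|u_{j+1}|\ge\frac12$. Hence $|u_j|$ decreases at rate at least $c_j/2$ until it vanishes, which happens by time $t_j$. This proves the claim.

After time $t_{2L-2}$, only the last two coordinates remain, and $u_{2L-1}^2=u_{2L}^2=T_{2L-1}$. Therefore $\dot T_{2L-1}=-2c_{2L-1}T_{2L-1}$. ∎

**Lemma 5.** *If $\Gamma$ is a cycle of odd length $L\ge3$, then some reduced system has a linked robust state.*

*Proof.* Label the topics by $\mathbb Z_L$ along the cycle. Divide the cells of each topic into two blocks of four. Index the blocks by $j\in\mathbb Z_{2L}$, with block $j$ belonging to topic $j\bmod L$. Write the four values in block $j$ as

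$$m_j+\tfrac12u_j\pm a_j,\qquad m_j-\tfrac12u_j\pm g_j .$$

Then $\|y\|^2=\sum_j(4m_j^2+u_j^2+2a_j^2+2g_j^2)$, and $2|a_j|$ and $2|g_j|$ are gaps. The mean of the other four gaps in the block is

$$M_j=\tfrac14\sum_{\pm,\pm}|u_j\pm a_j\pm g_j|.$$

This function is convex and is even in each variable, so it does not increase when a variable is set to zero. It equals $|u_j|$ when $a_j=g_j=0$, and it equals $|a_j|$ when $|a_j|\ge|u_j|+|g_j|$.

Let $\sigma$ be the isometry that exchanges blocks $j$ and $j+L$ for all $j$. Let $S_j$ be the sum of the four gaps between corresponding cells of these two blocks. Write $k_{jj'}$ for the coupling between the topics of blocks $j$ and $j'$, and put $k_j=k_{j,j+1}$. Take $\omega_j$ and $u^0$ from Lemma 4, and set $\omega_{2L}=0$. Define $R=R_0+\Lambda F$, where $\Lambda$ is a positive integer chosen below and

$$F=\sum_jk_j|a_j||a_{j+1}|,$$

$$R_0=\sum_jk_j\Big[\omega_jM_jM_{j+1}+(1-\omega_j)|a_j||a_{j+1}|\Big]+\sum_j\sum_{j'=j\pm1}k_{jj'}\Big[(|a_j|+|g_j|)M_{j'}+|g_j|S_{j'}\Big]. \tag{9}$$

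This is the energy of a reduced system. Consider the subspaces

$$W_1=\{g=0\},\qquad W_2=\{g=a=0\},\qquad W_3=\{\sigma y=y\},$$

with orthogonal projections $P_1,P_2,P_3$.

*Step 1: Invariant subspaces.* Neither $P_1$ nor $P_2$ increases $F$ or any of the products displayed in (9). So $W_1$ and $W_2$ are invariant by Lemma 2(a). Since $M_{j'}\ge|u_{j'}|$, the products $(|a_j|+|g_j|)M_{j'}$ make both $R_0$ and $R$ sharp for each of these subspaces, at its points where all $u_j\neq0$.

On $W_1$, the energy does not depend on $m$, and each term couples two blocks of opposite parity. Hence $m$ is constant there, and by Lemma 1(b) so is

$$Q=\sum_j(-1)^j(u_j^2+2a_j^2).$$

On $W_2$, the energy is that of Lemma 4.

*Step 2: Consensus from symmetric states.* Let $a^0$ be a positive Perron eigenvector of the adjacency matrix of the $2L$-cycle with weights $k_j$. It is $L$-periodic by uniqueness. Scale it so that $a_j^0>u_j^0$ for all $j$, and let $\hat y$ be the state $(m,u,a,g)=(0,u^0,a^0,0)$.

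Along the trajectory of $F$ from $\hat y$, the vector $a$ decays exponentially and the other coordinates stay fixed. Apply Lemma 2(c) in the space $W_1$, with the subspace $W_2$. For a large $\Lambda$, now fixed, every trajectory in $W_1$ that starts near $\hat y$ reaches $W_2$ with $u$ in the neighborhood given by Lemma 4.

Suppose that the initial state also lies in $W_3$. Then $m_j=m_{j+L}$, and $Q=0$ because $L$ is odd. Both relations persist, even when the trajectory leaves $W_3$. Lemma 4 gives $u\to0$, so all eight cells of each topic have the same limit. Thus there is an open ball $B$ centered at $\hat y$ such that every state in $B\cap W_1\cap W_3$ reaches consensus.

*Step 3: Reaching a symmetric state.* Shrink $B$ so that $a_j>|u_j|+|g_j|$ on it. Then $M_j=a_j$ on $B$, and the numbers $\omega_j$ cancel from (9).

Write $R=R'+R''$, where $R''$ collects the products $k_{jj'}|g_j|S_{j'}$. The cancellation gives $R'\circ\sigma=R'$ on $B$. The function $R'+\frac\rho2\|\cdot\|^2$ is convex for some $\rho$, and $P_3=(\mathrm{Id}+\sigma)/2$. Hence $R'(y)\ge R'(P_3y)-\frac\rho2\|y-P_3y\|^2$ on $B$. Also, $R''$ vanishes on $W_3$, and $\sum_jS_j$ is a norm of $y-P_3y$. So, for some $c>0$,

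$$R(y)\ge R(P_3y)+c\min_j|g_j|\,\|y-P_3y\|-\tfrac\rho2\|y-P_3y\|^2\qquad(y\in B).$$

Thus trajectories cannot leave $W_3$ while they are in $B$. Moreover, $R$ is sharp for $W_3$ at each point of $B\cap W_3$ where all $g_j\ne0$.

By Step 1 and Lemma 2(b), $\hat y$ has an open neighborhood $U'\subset B$ from which trajectories reach $W_1$ without leaving $B$. Choose $y^*\in U'\cap W_3$ with all $g_j\ne0$. By Lemma 2(b) again, every trajectory that starts near $y^*$ reaches $U'\cap W_3$. It then reaches $B\cap W_1\cap W_3$. By Step 2, $y^*$ is robust.

Finally, in (9) the nonzero gaps $2|g_j|$ and $2|g_{j+L}|$ multiply $M_{j'}$, $M_{j'+L}$ and $S_{j'}$, for $j'=j\pm1$. The pairs of cells in these three sums connect all eight cells. So $y^*$ is linked. ∎

### D. General Cases

**Lemma 6.** *If $K$ has zero diagonal and $\Gamma$ has no bipartite component, then some reduced system has a linked robust state.*

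*Proof.* Choose a shortest odd cycle in each component. Such a cycle has no chord. Apply Lemma 5 to each cycle and add the energies.

Introduce the remaining topics one at a time, each adjacent to an earlier one. Let $Z(y^p)$ be the sum of all gaps of $y^p$. For a new topic $r$, add $k_{qr}Z(y^q)Z(y^r)$ for every earlier neighbor $q$. Let $W$ be the subspace on which $y^r$ is constant, and let $y^*$ be the linked robust state of the earlier topics. Then (5) holds everywhere, and the new energy is sharp for $W$ at $(y^*,0)$. By Lemma 2(d), this state is robust. For small nonconstant $y^r$, the state $(y^*,y^r)$ is robust and linked. ∎

We now pass from reduced systems to networks. Put $f_{e,p}(z)=\sum_qk_{pq}|\Delta_ez^q|$. For the energy (4), formulas (2) and (3) give

$$E(z+h)\ge E(z)+E'(z;h)-\tfrac\rho2\|h\|^2,\qquad E'(z;h)=\sum_{e,p}w_ef_{e,p}(z)\max_{\eta\in\operatorname{Sgn}(\Delta_ez^p)}\eta\,\Delta_eh^p. \tag{10}$$

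**Definition 4.** A *cover* of a weighted graph replaces each agent by a fiber of $N$ agents. It replaces each edge $e$ by a connected weighted bipartite graph between the two fibers, in which every vertex has weighted degree $\kappa w_e$. The numbers $N$ and $\kappa$ are the same throughout. The *lift* of a state copies each agent's opinions to its fiber.

Every graph with positive integer weights has an unweighted cover. To see this, take fibers $\mathbb Z_N$ with $N\ge2\max_ew_e$, and join $(s,i)$ to $(s',i')$ when $i+i'\in\{1,\dots,2w_{ss'}\}$ modulo $N$. The sums $1$ and $2$ already make this bipartite graph connected.

Let $z$ be a lifted state, and let $\bar h$ be the fiber average of a direction $h$. The maximum in (10) is sublinear in $\Delta_eh^p$. Regularity of the bipartite graphs therefore gives the following comparison.

(∗) *The terms of $E'(z;h)$ that lie over a pair $(e,p)$ sum to at least $N\kappa$ times the $(e,p)$ term of the base graph in the direction $\bar h$.*

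Taking $\bar h=0$ gives (5) for the subspace of lifts. By Lemma 2(a), lifts of trajectories are trajectories, up to a rescaling of time.

**Lemma 7 (Realization).** *Suppose that $K$ has zero diagonal and that every topic has a neighbor. Let $R\neq0$ be the energy of a reduced system. There is a connected graph $\mathcal G_R$ on $X^d$, with positive integer weights, that has the following property.*

*In any cover of $\mathcal G_R$, let $W$ consist of the states in which the agents over $s\in X^d$ hold the opinions $y^p(s_p)$, for some $y$. Then $E|_W$ is a positive multiple of $R$, inequality (5) holds everywhere, and $E$ is sharp for $W$ wherever $y$ is linked.*

*Proof.* Scale $R$ so that its rational coefficients are integers, and let $C_0$ be their sum. The graph has two kinds of edges.

- For each term (8) and each choice $t$ of the other $d-2$ coordinates, join $(\alpha,\beta,t)$ to $(\alpha',\beta',t)$. Here coordinates $p$ and $q$ are listed first. The weight is the coefficient of the term, and the weights of repeated edges are added.
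- Join two agents with weight $4C_0$ whenever the coordinates in which they differ form a nonempty independent set of $\Gamma$.

Edges of the second kind include all changes of one coordinate, so the graph is connected. They have zero energy on $W$. On $\mathcal G_R$ itself we therefore have $E|_W=8^{d-2}R$, and a cover multiplies this by $N\kappa$. The map from $y$ to $W$ is a multiple of an isometry.

We first prove the other two statements on $\mathcal G_R$. Let $z\in W$ correspond to $y$, and let $h\perp W$. This means that $h^p$ has mean zero on each set $\{s_p=\alpha\}$. Write $E'(z;h)=H+J$, where $H$ collects the pairs $(e,p)$ such that $e$ does not change coordinate $p$. Thus

$$H(z,h)=\sum_{(e,p):\ e\text{ preserves }s_p}w_ef_{e,p}(z)\,|\Delta_eh^p|.$$

Let $\operatorname{osc}$ denote maximum minus minimum. Let $O_q(h^p)$ be the sum of the oscillations of $h^p$ over all lines of $X^d$ in direction $q$, and put

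$$\Sigma=\sum_{p,q}k_{pq}\operatorname{osc}(y^q)\,O_q(h^p).$$

The pairs of cells whose $y^q$-gap is at least $\frac12\operatorname{osc}(y^q)$ form a connected graph on $X$. On each line in direction $q$, take a path in this graph from a minimum of $h^p$ to a maximum. These paths use edges of the second kind, and they give $H\ge2C_0\Sigma$.

Edges of the second kind contribute nothing to $J$. Indeed, if such an edge changes coordinate $p$, it changes no neighbor of $p$, so $f_{e,p}(z)=0$. For a term (8), the contribution of topic $p$ to $J$, per unit coefficient, is at least

$$-k_{pq}\operatorname{osc}(y^q)\,\Big|\sum_t\big(h^p(\alpha',\beta',t)-h^p(\alpha,\beta,t)\big)\Big|.$$

The mean-zero condition gives $|\sum_th^p(\alpha,\beta,t)|\le\sum_t\operatorname{osc}h^p(\alpha,\cdot,t)$, and likewise for $\alpha'$. So the contribution is at least $-k_{pq}\operatorname{osc}(y^q)O_q(h^p)$. The same bound holds with $p$ and $q$ exchanged. Hence

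$$J\ge-C_0\Sigma\ge-\tfrac12H. \tag{11}$$

Next suppose that $y$ is linked and $H(z,h)=0$. Fix $p$. Since $\Sigma=0$, the function $h^p$ does not depend on any coordinate $q\sim p$. Let $r\ne p$ be a topic not adjacent to $p$, and choose any $q\sim p$. The function $h^p$ is unchanged across every edge that changes only coordinates $q,r$ and has a nonzero $y^q$-gap. The changes of $s_r$ made by these edges connect $X$. If $q\not\sim r$, this follows from the edges of the second kind. If $q\sim r$, it follows from the edges of the first kind, because $y$ is linked. So $h^p$ does not depend on $s_r$ either. It depends only on $s_p$, and hence is zero.

Now take a cover, and define $\tilde H$ and $\tilde J$ in the same way. If $h\perp W$, then $\bar h$ satisfies the mean-zero condition above. By (∗) and (11),

$$\tilde J(z,h)\ge N\kappa J(z,\bar h)\ge-\tfrac12N\kappa H(z,\bar h)\ge-\tfrac12\tilde H(z,h).$$

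So $E'(z;h)\ge\frac12\tilde H(z,h)\ge0$, and (10) gives (5).

Suppose that $y$ is linked and $\tilde H(z,h)=0$. Then $\bar h=0$. For each $s$ and $p$, some edge at $s$ changes only one coordinate $q\sim p$ and has a nonzero $y^q$-gap. The bipartite graph over that edge is connected, so $h^p$ is constant on the fiber of $s$. Thus $h=0$.

The function $\tilde H$ is continuous in $(z,h)$ and positively homogeneous of degree one in $h$. Therefore $\tilde H\ge c\|h\|$ on $W^\perp$, uniformly for $z\in W$ near a linked point. Sharpness follows from (10). ∎

**Theorem 1.** *Let $K$ be symmetric and nonnegative, and consider Filippov solutions of (1). The following are equivalent.*

1. *The topic graph $\Gamma$ has no bipartite component.*
2. *On some connected unweighted network, $\mathcal C$ has nonempty interior.*
3. *On some weighted network, $\mathcal C$ has positive Lebesgue measure.*

*Proof.* Clearly 2 implies 3, and 3 implies 1 by Lemma 3.

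Assume 1. Different components of $\Gamma$ evolve independently. Apply Lemmas 6 and 7 to the union of the components without loops, and take an unweighted cover of $\mathcal G_R$. By Lemma 2(d), these topics have a robust state on that cover. If there are no such components, take any connected graph instead.

It remains to show that a component with a loop has a robust state on every connected graph. A looped topic alone follows linear consensus dynamics, so all its states are robust. Choose one with distinct entries. Add the other topics of the component one at a time, each adjacent to an earlier one. For the subspace on which the new topic is constant, (5) holds everywhere. The energy is sharp for this subspace at the current state, because an earlier neighbor has a nonzero gap on every edge. Lemma 2(d) gives a robust state, which we perturb so that the new topic also has distinct entries. ∎

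**Corollary 1.** *Let $K=\mathbf 1\mathbf 1^T-\mathbb I_d$, and let the initial state have a positive probability density. For $d=2$, complete consensus has probability zero on every network. For each $d\ge3$, there is a connected unweighted network on which its probability lies strictly between zero and one.*

*Proof.* Apply Theorem 1. By Lemma 3, the open set $\{v_1>\sum_{q\ne1}v_q\}$ does not meet $\mathcal C$. ∎

The next result shows that Lemma 3 gives the only restrictions on the variances.

**Theorem 2.** *Let $K$ be symmetric and nonnegative with zero diagonal, and let $v\in(0,\infty)^d$. Some connected unweighted network has a robust state with topic variances $v$ if and only if*

$$v(I)<v(\Gamma(I))\qquad\text{for every nonempty independent set }I. \tag{12}$$

*If (12) fails, no weighted network has such a state.*

*Proof.* (*Only if*) A robust state stays in $\mathcal C$ when one topic $p\in I$ is slightly dilated. This increases $v(I)$ and leaves $v(\Gamma(I))$ unchanged. So the inequality of Lemma 3 must be strict.

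(*If*) Condition (12) excludes bipartite components. Take $R$ and a linked robust state $y^*$ from Lemma 6. Scale $y^*$ down so that $v'=v-v(y^*)$ is positive and still satisfies (12).

There are numbers $\tau_\gamma\ge0$, indexed by the edges $\gamma$ of $\Gamma$, such that

$$v'_p=\sum_{\gamma\ni p}\tau_\gamma^2.$$

This is the known description of the edge cone [13], and we recall the argument. Suppose that $\eta_p+\eta_q\ge0$ whenever $p\sim q$. For $t>0$, the set $\{p:\eta_p<-t\}$ is independent, and its neighbors lie in $\{q:\eta_q>t\}$. Integrating the Hall inequalities over $t$ gives $\langle v',\eta\rangle\ge0$. Farkas' lemma then gives the representation.

Let $\Omega$ be the set of sign vectors $\epsilon=(\epsilon_\gamma)$. Form the cover of $\mathcal G_R$ with fibers $\Omega$ in which each edge $e$ becomes a complete bipartite graph with weights $w_e$. Let $E$ be its energy and $W$ the subspace of Lemma 7. Inside each fiber, also join the sign vectors that differ in one entry. Let $F$ be the energy of these extra edges with unit weights. Then $F(x)=F(x-Px)$.

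The state

$$x_0^p(s,\epsilon)=y^{*p}(s_p)+\sum_{\gamma\ni p}\tau_\gamma\epsilon_\gamma$$

has variances exactly $v$. An edge that flips $\epsilon_\gamma$, where $\gamma=\{p,q\}$, has gap $2\tau_\gamma$ in topics $p$ and $q$, and gap zero in all others. Choosing $0\in\operatorname{Sgn}(0)$ shows that the trajectory of $F$ keeps this form, with $\dot\tau_\gamma=-2k_{pq}\tau_\gamma$. It therefore tends to the point of $W$ given by $y^*$. By Lemmas 7 and 2(c), for a large integer $\Lambda$, the trajectory of $E+\Lambda F$ from $x_0$ reaches a point of $W$ given by a linked robust state $y'$.

The energy $E+\Lambda F$ belongs to a connected network with integer weights. Take an unweighted cover of that network. Its edges over the edges of $\mathcal G_R$ form a cover of $\mathcal G_R$. Its other edges join agents over the same $s$, so their energy depends only on $x-Px$. By Lemmas 7 and 2(d), the state given by $y'$ is robust in this unweighted network. The lift of $x_0$ flows to that state, so it is robust too. Lifting preserves variances. ∎

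**Remark 2.** The equal magnitudes of the last two topics in Lemma 4 are the coincidence described in [1]. In Lemma 5, the sliding motion maps an open set into a subspace on which this coincidence is forced. The argument relies on the flow being noninjective.

## IV. Example: A Ring of Four Agents

The networks above are large. Even for three topics, $\mathcal G_R$ has $512$ agents. With more topics, four agents suffice.

**Theorem 3.** *Let $K=\mathbf 1\mathbf 1^T-\mathbb I_d$. For all sufficiently large $d$, the unweighted ring of four agents has a robust state.*

Label the agents by $(\epsilon,\epsilon')\in\{\pm1\}^2$, with neighbors differing in one sign. After subtracting its mean, write a topic as $\frac12(a\epsilon+b\epsilon'+c\epsilon\epsilon')$. The coordinates $(a,b,c)$ are orthonormal. The signed gaps are $a\pm c$ on two opposite edges $A^\pm$, and $b\pm c$ on the other two edges $B^\pm$.

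For nonnegative edge weights $\Phi$, put $Y_\Phi(\xi)=\sum_e\Phi_e|\Delta_e\xi|$. With $\mathbb L=\operatorname{diag}(2,2,4)$, system (1) reads

$$\dot x^p\in\mathbb Lx^p-\partial Y_\Phi(x^p),\qquad\Phi_e=\sum_q|\Delta_ex^q|. \tag{13}$$

All topics see the same $\Phi$. We will use large groups of topics to control $\Phi$, and thereby make two distinguished topics identical.

For $\zeta\in\mathbb R^3$, put $\Phi^\zeta_e(\tau)=|\Delta_e\exp(-\tau\mathbb L)\zeta|$. A *$\zeta$-path* is a solution of $\xi'\in-\partial Y_{\Phi^\zeta(\tau)}(\xi)$. These paths exist [16], and by monotonicity they depend nonexpansively on their initial points. Their lengths are bounded in terms of $\zeta$. The endpoint map $\Psi_\zeta:\xi(0)\mapsto\xi(\infty)$ is therefore continuous and at bounded distance from the identity. By Brouwer's theorem it is onto.

**Lemma 8.** *Let $x^1,\dots,x^k,\zeta\in\mathbb R^3$, and suppose that some $\Psi_\zeta(x^q)$ has at least three nonzero gaps. Let $\varepsilon>0$. Add $\mu$ topics in the state $\zeta$, and use the time $\tau=\mu t$. For every large $\mu$, each trajectory that starts sufficiently near this state has a time $\tau_1>2$ with the following properties.*

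*(a) On $[0,2]$, the vector $\Phi/\mu$ is within $\varepsilon$ of $\Phi^\zeta$.*

*(b) On $[0,\tau_1]$, the original topics are within $\varepsilon$ of the $\zeta$-paths from $x^1,\dots,x^k$.*

*(c) At $\tau_1$, the added topics are zero, and the original topics are within $\varepsilon$ of the points $\Psi_\zeta(x^q)$.*

*Proof.* First start exactly at the given state. By uniqueness, the added topics keep a common value $z$. Let $f_e$ be the sum of the gaps of the original topics on $e$, which is bounded. Then

$$z'\in-(1-\tfrac1\mu)\mathbb Lz-\tfrac1\mu\partial Y_f(z),\qquad\Phi_e/\mu=|\Delta_ez|+f_e/\mu.$$

As $\mu\to\infty$, we get $z\to\exp(-\tau\mathbb L)\zeta$ and $\Phi/\mu\to\Phi^\zeta$ uniformly on bounded intervals. By monotonicity of $\partial Y_{\Phi^\zeta}$, the original topics converge there to their $\zeta$-paths.

Given a small $\eta>0$, choose $\tau_0>2$ and then $\mu$ large. We can arrange that $\|z(\tau_0)\|<\eta$, that the original topics are within $\eta$ of their endpoints at $\tau_0$, and that the $\zeta$-paths stay within $\eta$ of those endpoints afterwards.

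Any three edges connect the ring. So, while the original topics stay in a fixed small neighborhood of their endpoints, $Y_f(z)\ge c_0\|z\|$ for some $c_0>0$. Hence $\|z\|'\le-\|z\|-c_0/\mu$ while $z\ne0$. The speed of the original topics is $O(\|z\|+1/\mu)$, which is at most a constant times $-\|z\|'$. They therefore move by only $O(\eta)$, and $z$ reaches zero in finite time.

At that time, the energy is sharp for the subspace on which the added topics vanish. Lemmas 1(a) and 2(b) extend the conclusions to nearby initial states. ∎

A topic that is zero stays zero and has no further effect. So Lemma 8 can be applied in successive stages.

*Proof of Theorem 3.* Start from $(a,b,c)=(38,0,0)$ and follow five $\zeta$-paths in turn.

| Stage $l$ | $\zeta_l$ | Endpoint |
|---|---|---|
| 1 | $(0,1,0)$ | $(38,0,0)$ |
| 2 | $(28,14,-28)$ | $(10,\frac72,\frac72)$ |
| 3 | $(4,2,4)$ | $(6,1,0)$ |
| 4 | $(7,\frac12,0)$ | $(0,\frac12,0)$ |
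| 5 | $(\frac18,\frac14,-\frac14)$ | $(\frac1{32},\frac14,\frac1{32})$ |

To verify the table, put $\theta=e^{-2\tau}$ and $G(\theta)=\int_\theta^1(s-|s-\frac12|)\,ds$. Then $0<G\le\frac5{16}$ on $[0,1)$, and $G(0)=\frac14$. While $a>|c|$, a $\zeta$-path satisfies

$$a'=-\Phi^\zeta_{A^+}-\Phi^\zeta_{A^-},\qquad(b\pm c)'\in-2\Phi^\zeta_{B^\pm}\operatorname{Sgn}(b\pm c)\pm(\Phi^\zeta_{A^-}-\Phi^\zeta_{A^+}).$$

The five paths are as follows.

- In stage 1 the point is stationary.
- In stage 2, $a=10+28\theta$, $b+c=28G(\theta)$ and $b-c=0$.
- In stage 3, $a=6+4\theta$, $b+c=1+2\theta+4\theta^2$ and $b-c=4G(\theta)$.
- In stage 4, $a=\max(7\theta-1,0)$, $b=(1+\theta)/2$ and $c=0$.
- In stage 5 the displacement is that of stage 2, with $a$ and $b$ exchanged, divided by $112$.

Thus $a-|c|\ge1$ in stages 1–3, and $b-|c|\ge\frac12$ in stage 4. In stage 4 we also have $a=c=0$ for $\tau\ge1$.

Give two distinguished topics the initial state $(38,0,0)$. For each $l$, add $\mu_l$ topics whose initial state is mapped to $\zeta_l$ by the endpoint maps of the earlier stages. This is possible because those maps are onto. Each of $\zeta_2,\dots,\zeta_5$, and the last endpoint, has at least three nonzero gaps. So Lemma 8 applies at every stage.

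Choose the tolerances and the numbers $\mu_5,\dots,\mu_1$ in reverse order, so that each stage ends in the neighborhood required by the next. We obtain an open set of initial states from which the two distinguished topics follow the tabulated path to within a small $\varepsilon$, and all other topics vanish in finite time. The number $\mu_1$ can be any sufficiently large integer, and hence so can $d$.

We show that the distinguished topics become identical. For either of them, put $\varrho=\sqrt{b^2+c^2}$. While $\varrho>0$, (13) gives

$$\dot\varrho\le4\varrho+\Phi_{A^+}+\Phi_{A^-}-\min(\Phi_{B^+},\Phi_{B^-}). \tag{14}$$

In stage 1, for $\tau\in[1,2]$, we have $\varrho\le\varepsilon$, and $\varrho'\le-e^{-4}+O(\varepsilon)$ while $\varrho>0$. So both topics have $b=c=0$ at $\tau=2$.

From then until the end of stage 3, both topics have $a>|c|$. Their pairs $(b,c)$ therefore solve the same one-sided Lipschitz inclusion, with the same $\Phi(t)$, and remain equal. In stage 4, both have $b>|c|$. Their coordinates $b$ then solve the same equation $\dot b=2b-\Phi_{B^+}-\Phi_{B^-}$, and remain equal.

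Now apply (14), with the roles of $a$ and $b$ exchanged, on the interval $[1,2]$ of stage 4. The rate is at most $-6e^{-4}+O(\varepsilon)$, so both topics have $a=c=0$ at its end. They are now identical, and they stay so by uniqueness.

After stage 5 they are the only nonzero topics. By (13), their common value $\xi$ satisfies $\dot\xi=-\mathbb L\xi$ and tends to zero. ∎

## V. Conclusion

Under the discontinuous inverse-proportional law, a cross coupling removes equal amounts of variance from the two topics that it joins. When the network may be chosen, this balance is the only obstruction to complete consensus from an open set. An odd cycle of cross couplings can then take the place of a direct coupling. If there are no direct couplings, the strict Hall inequalities describe exactly which positive variances can be removed.

The open sets that we construct may be small, and the proofs use exact equalities among edge weights. We do not know whether consensus without direct couplings can have positive measure for generic edge weights. Nor do we know whether its probability can approach one for independent, identically distributed opinions. A description of the networks that work for a given $K$ also remains open.

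## References

[1] H.-S. Ahn, Q. V. Tran, M. H. Trinh, K. L. Moore, M. Ye, and J. Liu, "Cooperative opinion dynamics on multiple interdependent topics: Modeling and analysis," arXiv:1807.04406, 2018. Numbered items refer to this version. See also "Opinion dynamics with cross-coupling topics: Modeling and analysis," *IEEE Trans. Computational Social Systems*, vol. 7, no. 3, 2020.

[2] S. E. Parsegov, A. V. Proskurnikov, R. Tempo, and N. E. Friedkin, "Novel multidimensional models of opinion dynamics in social networks," *IEEE Trans. Automatic Control*, vol. 62, no. 5, pp. 2270–2285, 2017.

[3] M. Ye, M. H. Trinh, Y.-H. Lim, B. D. O. Anderson, and H.-S. Ahn, "Continuous-time opinion dynamics on multiple interdependent topics," arXiv:1805.02836.

[4] Y. Luan, M. A. Razaq, X. Wu, and C. Altafini, "Signed DeGroot–Friedkin dynamics with interdependent topics," arXiv:2604.12685, 2026.

[5] G. J. Li, J. Luo, and W. Chu, "Bounded-confidence models of multidimensional opinions with topic-weighted discordance," arXiv:2502.00284, 2025.

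[6] H. Bartel, M. Burger, and M.-T. Wolfram, "Multi-dimensional opinion formation," arXiv:2601.04074, 2026.

[7] M. H. Trinh, C. V. Nguyen, Y.-H. Lim, and H.-S. Ahn, "Matrix-weighted consensus and its applications," *Automatica*, vol. 89, pp. 415–419, 2018.

[8] J. Cortés, "Finite-time convergent gradient flows with applications to network consensus," *Automatica*, vol. 42, no. 11, pp. 1993–2000, 2006.

[9] F. Ceragioli, P. Frasca, B. Piccoli, and F. Rossi, "Generalized solutions to opinion dynamics models with discontinuities," in *Crowd Dynamics, Volume 3*. Springer, 2021, pp. 11–47.

[10] A. S. Lewis, "Active sets, nonsmoothness, and sensitivity," *SIAM J. Optimization*, vol. 13, no. 3, pp. 702–725, 2002.

[11] D. Davis and D. Drusvyatskiy, "Proximal methods avoid active strict saddles of weakly convex functions," arXiv:1912.07146.

[12] S. S. Du, W. Hu, and J. D. Lee, "Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced," in *Advances in Neural Information Processing Systems*, 2018.

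[13] C. E. Valencia and R. H. Villarreal, "Explicit representations by halfspaces of the edge cone of a graph," arXiv:math/0506281.

[14] J. Mairesse and P. Moyal, "Stability of the stochastic matching model," arXiv:1404.6677.

[15] G. Shi, B. Li, M. Johansson, and K. H. Johansson, "Finite-time convergent gossiping," *IEEE/ACM Trans. Networking*, vol. 24, no. 5, 2016.

[16] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[17] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
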